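# On the Delay Needed to Approach Capacity on a Jammed Packetized Gaussian Link with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A jammer that randomizes its power from packet to packet holds a rate-adaptive link below the capacity that corresponds to its average power. We determine how fast this advantage disappears when data may be decoded within $D$ packets and the receiver returns feedback after each packet. We consider a scalar Gaussian link with long packets, a per-packet transmit power limit, a shared secret key and noiseless feedback. The jammer sends arbitrary waveforms under a peak power limit and a smaller limit on its expected average power, and it does not observe the current packet.

We show that the gap to capacity, optimized over all codes, behaves in one of three ways as $D\to\infty$. Without feedback, it stays bounded away from zero. With one feedback symbol per packet from an alphabet of size $q\ge2$, it is $q^{-D(1+o(1))}$. With unrestricted feedback, it is $\exp(-(\gamma+o(1))2^{D-1})$, where $\gamma>0$ is given by an explicit recursion and does not depend on the jammer's peak power.

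**Keywords:** Jamming, rate adaptation, feedback, decoding delay, capacity.

## 1 Introduction

A wireless transmitter chooses its rate before it knows the interference that a packet will meet, and an adversary can exploit this. Firouzbakht, Noubir and Salehi [1, 2] modeled the conflict as a game in which every packet has a single rate and is decoded alone. They found that a jammer whose average power is well below its peak power can hold the link to the rate of constant peak jamming. At the other extreme, one long randomized code achieves the Gaussian capacity at the jammer's average power, provided the jammer's energy is limited over that codeword [3].

Deployed links lie between these extremes. They combine packets, they have a little feedback, and they must deliver data within a deadline. The question behind [1], the largest long-run throughput of a packetized link under jamming, therefore depends on both delay and feedback.

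Several lines of work address parts of this question. Rateless codes adapt to arbitrarily varying channels as the code length grows [4, 5]. A rateless code that stops only at packet boundaries can waste part of a packet per message, which is a loss of order $1/D$. For channels with a known probability law, incremental redundancy has been studied with acknowledgments [6], with several messages superposed in one packet [7], with layered coding [8], and with delayed channel information under an average delay constraint [9]. To our knowledge, the optimal dependence of throughput on a hard deadline under jamming was not known for any kind of feedback.

In this work we determine the asymptotic form of that dependence, for the scalar Gaussian model of Section 2. Our contributions are the following.

- With unrestricted feedback between packets, the gap to capacity is doubly exponentially small in $D$. We find the exact constant in the exponent.
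- With one $q$-ary feedback symbol per packet, $q\ge2$, the gap is $q^{-D(1+o(1))}$. A single bit per packet, used freely rather than as a literal acknowledgment, gives $2^{-D(1+o(1))}$.
- Without feedback, no deadline closes the gap.
- The converses hold for all codes. They do not assume Gaussian codebooks, layering, or any particular content of the feedback.

The double exponential is different from that of Schalkwijk and Kailath [10], which describes error probability at a fixed rate. Here the error probability already vanishes, and the small quantity is the loss of rate.

The paper is organized as follows. Section 2 describes the link and Section 3 defines the game. Section 4 states the main theorem and derives constraints that every code obeys. Section 5 treats unrestricted and finite feedback, Section 6 treats the link without feedback, and Section 7 concludes. Two technical lemmas are proved in the appendices.

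**Table 1: Notation**

| Parameter | Description |
|---|---|
| $P,\ N$ | Transmit power and noise variance |
| $J_{Ave},\ J_{Max}$ | Jammer's average and peak power |
| $n,\ T$ | Symbols per packet and number of packets |
| $D,\ q$ | Deadline in packets and feedback alphabet size |
| $R(J)$ | Capacity under constant jamming power $J$ |
| $\ell(J)$ | Tangent to $R$ at $J_{Ave}$ |
| $\Delta_{D,q}$ | Gap to $R(J_{Ave})$ |

## 2 System Model

Throughout, $P,N>0$ and $0<J_{Ave}<J_{Max}<\infty$. Rates are in nats.

### 2.1 Channel Model

Packet $t\in\{1,\dots,T\}$ is received as
$$Y_t=X_t+S_t+Z_t\in\mathbb R^n,$$
where $X_t$ is the transmitted signal, $S_t$ is the jamming signal, and $Z_t$ is independent white Gaussian noise of variance $N$. The transmitter and receiver share a secret key $\Omega$ of unlimited length.

After packet $t$, the receiver returns without error a symbol $F_t$ that is any function of $(\Omega,Y_1,\dots,Y_t)$ with at most $q$ values. The case $q=1$ means no feedback. The case $q=\infty$ means unrestricted feedback, so that $F_t=Y_t$ is allowed.

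### 2.2 Jammer Model

The jammer knows the code. It chooses $S_t$ from its own randomness, the messages, and all earlier outputs and feedback. It sees neither the key nor the current packet. As in [1], it obeys a peak constraint and a constraint on its expected power:
$$\|S_t\|^2\le nJ_{Max},\qquad \mathbb E\sum_{t=1}^T\|S_t\|^2\le nTJ_{Ave}.$$

### 2.3 Transmitter Model

Before packet $t$, the transmitter obtains a fresh string $M_t$ of independent uniform bits. The code chooses its length, which is $O(n)$. The signal $X_t$ is any function of $\Omega$, $M_1,\dots,M_t$ and $F_1,\dots,F_{t-1}$ with $\|X_t\|^2\le nP$.

By the end of packet $\min(t+D-1,T)$, the receiver outputs a set $A_t$ of positions and the values of $M_t$ in those positions. The other bits of $M_t$ are lost. The set $A_t$ is chosen from a family of $e^{o(n)}$ sets that is part of the code. This covers all-or-nothing decoding as in [1], decoding a prefix of any length as in [11], and decoding any subset of $o(n)$ frames.

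## 3 Game Model

Both players may use every strategy allowed by Section 2. In this section we describe the subclasses that turn out to suffice, and we define the payoff. Put
$$f(J,p)=\frac1{2(N+J+p)},\qquad c(p,J)=\int_0^pf(J,x)\,dx=\frac12\ln\Big(1+\frac p{N+J}\Big),$$
$$R(J)=c(P,J),\qquad \lambda=-R'(J_{Ave}),\qquad \ell(J)=R(J_{Ave})-\lambda(J-J_{Ave}).$$
Let $\bar J=N+2J_{Max}+2$. Since $R''>0$, there is $\kappa>0$ with
$$R(J)\ge \ell(J)+\kappa(J-J_{Ave})^2,\qquad 0\le J\le\bar J.\tag{1}$$

We write $x_+=\max(x,0)$. The letter $K$ denotes positive constants that may change from line to line. They depend only on $P,N,J_{Ave},J_{Max},q$ and the profile in use (Section 4.1).

### 3.1 The Jammer's Strategy Set

Let $J_{\rm top}=(J_{Ave}+J_{Max})/2$. A *path* is a vector $(J_1,\dots,J_T)\in[0,J_{\rm top}]^T$. To play it, the jammer sends independent white Gaussian noise of variance $J_t$ in packet $t$.

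The peak constraint then fails with probability $o(1)$ as $n\to\infty$, uniformly over paths. The jammer can stay silent in an offending packet. Hence, up to $o(1)$ in total variation, every mixture of paths with mean power at most $J_{Ave}$ is admissible. Our converses use only such jammers.

### 3.2 The Transmitter's Strategy Set

Group the packets into *slots* of $u$ packets. A *schedule* manages *streams*. A stream has a bounded *size*, measured in nats per symbol of one slot, and a *content*, which is a bit string fixed when the stream is created.

Before each slot, using earlier feedback, the schedule may create a bounded number of streams. It then partitions the power axis $[0,P]$ into intervals, called *slices*, one for each active stream. After slot $t$, the receiver measures a jamming *level* $J_t$, and the stream on slice $[p,p']$ *earns*
$$c(p',J_t)-c(p,J_t).$$
The *deficit* of a stream is the positive part of its size minus its total earnings.

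The next lemma, proved in Appendix A, implements any schedule by superposition coding.

**Lemma 1.** *Fix a schedule, a horizon and a small $\varepsilon>0$. There is a code in which a stream of size $\rho$ carries $nu(\rho-\varepsilon)_+$ nats, rounded down to whole bits, and the levels lie in a finite subset of $[0,J_{Max}+1]$. With probability tending to one, uniformly over jammers:*

1. *each level exceeds the jammer's actual power in that slot by at most $\varepsilon$;*
2. *given the contents of the streams placed above a stream of deficit $e$, the receiver can list at most $2\exp(nue)$ strings that include its content, and a single string if $e=0$.*

### 3.3 The Payoff Function

The transmitter's payoff is the expected throughput
$$\frac{\ln 2}{nT}\,\mathbb E\sum_t|A_t|.$$
A rate is *achievable at horizon $T$* if there is a sequence of codes with two properties as $n\to\infty$, both uniform over admissible jammers. The probability that any output bit is wrong tends to zero, and the payoff is at least that rate minus $o(1)$.

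Let $C_{D,q,T}$ be the supremum of these rates. The gap to capacity is
$$\Delta_{D,q}=R(J_{Ave})-\limsup_{T\to\infty}C_{D,q,T}.$$
It is nonincreasing in $D$.

Suppose that, for every sequence of levels, a schedule delivers on time data streams of total size at least
$$\sum_t\big(\ell(J_t)-\Delta\big)-O(1),\tag{2}$$
where the $O(1)$ term does not depend on the horizon. Since $\ell$ is affine and decreasing, Lemma 1 and the average power constraint give $\Delta_{D,q}\le\Delta$.

## 4 Game Characterization

In this section we define the constant $\gamma$, state the main theorem, and derive inequalities that hold for every code.

### 4.1 The Deficit Map

A *profile* is a continuous function $j:[0,P]\to[0,J_{Ave}]$ such that $J_{Ave}-j(p)$ lies between two positive constant multiples of $P-p$. As in the broadcast approach [12], it represents a continuum of layers, the layer at height $p$ being loaded for jamming power $j(p)$. Define
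$$\beta_j(p)=\int_p^Pf(j(x),x)\,dx,\qquad g_j\big(\beta_j(p)\big)=\int_p^P\big[f(j(x),x)-f(J_{Ave},x)\big]dx.\tag{3}$$
If a deficit $b$ is loaded on the top layers, then $g_j(b)$ is what remains after a slot at level $J_{Ave}$. Put
$$B_0=\beta_j(0),\qquad B_{k+1}=g_j(B_k).$$
The optimal profile will be
$$j^*(p)=(\varphi(p)-N)_+,\qquad \varphi(p)=\tfrac12\Big(\sqrt{p^2+2p/\lambda}-p\Big).$$

**Lemma 2.** *For every profile, $g_j$ is continuous and increasing, and $ab^2\le g_j(b)\le b^2/a$ for some $a>0$. The limit*
$$\gamma_j=\lim_{k\to\infty}2^{-k}\ln(1/B_k)$$
*exists and lies in $(0,\infty)$. The function $j^*$ is a nondecreasing profile with $j^*(0)=0$, and*
$$\beta_{j^*}(p)=\max_{0\le J\le J_{Ave}}\big[\ell(J)-c(p,J)\big],\tag{4}$$
*where the maximum is attained at $J=j^*(p)$.*

*Proof.* The two integrals in (3) are strictly decreasing in $p$, and they are of exact order $P-p$ and $(P-p)^2$. This gives the claims about $g_j$.

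We also have $g_j(b)\le bJ_{Ave}/(N+J_{Ave})$, so $B_k\to0$. Since $|\ln B_{k+1}-2\ln B_k|\le\ln(1/a)$, the limit exists and is at least $2^{-k}\ln(a/B_k)$ for every $k$. This is positive for large $k$.

The bracket in (4) is strictly concave in $J$, with stationary point $N+J=\varphi(p)$. The function $\varphi$ is concave with positive derivative, and satisfies $\varphi(0)=0$ and $\varphi(P)=N+J_{Ave}$. Hence $j^*$ is a profile and is the maximizer. The maximum vanishes at $p=P$ and has derivative $-f(j^*(p),p)$ by the envelope theorem, which proves (4). ∎

### 4.2 The Three Regimes

Let $\gamma=\gamma_{j^*}$. It depends only on $P$, $N$ and $J_{Ave}$.

**Theorem 1.** *For the link of Section 2, with $P,N>0$ and $0<J_{Ave}<J_{Max}<\infty$, the following hold.*

*(a) Without feedback, $\inf_D\Delta_{D,1}>0$.*

*(b) For every fixed $2\le q<\infty$,*
$$\lim_{D\to\infty}\frac1D\ln\frac1{\Delta_{D,q}}=\ln q.$$

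*(c) With unrestricted feedback,*
$$\lim_{D\to\infty}\frac1{2^{D-1}}\ln\frac1{\Delta_{D,\infty}}=\gamma.$$

For example, if $P=N=J_{Ave}=1$, then $B_0,\dots,B_3$ are approximately $0.286$, $0.083$, $0.0063$ and $3.2\times10^{-5}$, and $\gamma\approx1.32$.

The reason for (c) is the curvature in (1). A deviation $\delta$ from $J_{Ave}$ costs the jammer order $\delta^2$, while it changes the earnings of a retransmission of size $b$ by order $b\delta$. Only deviations of order $b$ can pay. The transmitter therefore needs a relative margin of order $b$, which leaves a deficit of order $b^2$.

### 4.3 Constraints on Every Code

The sets $A_t$ depend on the noise, so the decoded data are not independent of it. The following lemma, proved in Appendix B, removes this dependence.

**Lemma 3.** *Let $Z$ be a standard Gaussian vector of dimension $O(n)$, independent of a random element $\Xi$. For each $\theta$ in a set of size $e^{o(n)}$, let $X_\theta$ and $U_\theta$ be functions of $\Xi$, with $\|X_\theta\|^2=O(n)$ uniformly. Let $\Theta$ and $\Theta'$ be random indices such that $(\Xi,\Theta)$ and $(\Xi,\Theta')$ have the same law. Then*
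$$h(X_\Theta+Z\mid\Theta,U_\Theta)=h(X_{\Theta'}+Z\mid\Theta',U_{\Theta'})+o(n).$$

Fix $T$ and a sequence of codes with vanishing error probability. The error probability also vanishes uniformly over paths, because the jammer may play any one path with probability $J_{Ave}/J_{Max}$ and otherwise stay silent.

Let $W_s=(\Omega,Y_1,\dots,Y_{s-1})$. Let $V_t$ consist of $A_1,\dots,A_t$ and the true values of the bits in these sets. Under a given path, define for $t\le s$
$$b_{t,s}=\tfrac1nH(V_t\mid W_s),\qquad x_{t,s}=b_{t,s}-b_{t,s+1}=\tfrac1nI(V_t;Y_s\mid W_s),$$
$$i_s(J)=\tfrac1nI(X_s;X_s+Z^{(J)}\mid W_s)\le R(J).$$
Here $Z^{(J)}$ is fresh white Gaussian noise of variance $N+J$. The function $i_s$ depends on the path only through $J_1,\dots,J_{s-1}$.

**Lemma 4.** *The following hold uniformly over paths.*

1. *The payoff is at most $\frac1T\sum_tx_{t,t}+o(1)$, and $b_{t,t+D}=o(1)$ whenever $t+D-1\le T$.*
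2. *$x_{t,s}\le i_s(J_s)+o(1)$.*
3. *If $p\in[0,P]$ satisfies $c(p,J_s)=(R(J_s)-x_{t,s})_+$, then*
$$i_s(J)\le b_{t,s}+c(p,J)+o(1),\qquad 0\le J\le J_s.\tag{5}$$

*Proof.* Fano's inequality gives $b_{t,t+D}=o(1)$ and $H(V_T\mid W_{T+1})=o(n)$. Given $\Omega$, a value of $V_T$ that specifies $k$ bits has probability at most $2^{-k}$. Therefore
$$\ln2\;\mathbb E\sum_t|A_t|\le H(V_T\mid\Omega)=\sum_tI(V_T;Y_t\mid W_t)+o(n).$$
Let $A=(A_1,\dots,A_T)$, so that $H(A)=o(n)$. The variable $V_T$ is a function of $V_t$, $A$ and $M_{t+1},\dots,M_T$. These later messages are independent of $(W_{t+1},M_1,\dots,M_t)$. Hence $I(V_T;Y_t\mid W_t)\le nx_{t,t}+2H(A)$, which proves part 1.

Now let $\Xi$ consist of the key, the messages and all noise before packet $s$, counting the jamming as noise. Resample $\Theta=(A_1,\dots,A_t)$ from its law given $\Xi$, independently of the noise in packet $s$. Let $V'$ be the resulting version of $V_t$. Then $H(V'\mid W_s)=nb_{t,s}$, and Lemma 3 gives $I(V';Y_s\mid W_s)=nx_{t,s}+o(n)$. Since $(V',W_s,X_s)$ is independent of the noise in packet $s$,
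$$0\le\tfrac1nI(X_s;Y_s\mid V',W_s)=i_s(J_s)-x_{t,s}+o(1)\le c(p,J_s)+o(1).$$
This proves part 2.

Write $I(X_s;X_s+Z^{(J)}\mid V',W_s)=n\,c(p_J,J)$. The conditional entropy power inequality, used as in Bergmans [13], says that $p_J$ is nondecreasing in $J$. So $p_J\le p+o(1)$ for $J\le J_s$. Finally, $ni_s(J)\le H(V'\mid W_s)+n\,c(p_J,J)$, which gives (5). ∎

The constant path $J_{Ave}$ shows in particular that $\Delta_{D,q}\ge0$.

## 5 Game Analysis

In this section we prove parts (c) and (b) of Theorem 1. In each case we give the transmitter's strategy first and the jammer's strategy second.

### 5.1 Unrestricted Feedback: The Transmitter

The transmitter keeps its unfinished streams in a queue along the power axis. For a profile $j$, put
$$U_j(J)=\int_0^Pf\big(\max(J,j(p)),p\big)\,dp.$$

**Lemma 5.** *Fix a profile $j$. For all large $d$ there is a schedule, driven by past levels, that creates one stream of size at most $B_0$ per slot, places older streams above younger ones, and brings every deficit to zero within $d$ slots. For any levels in $[0,\bar J]$, the total size created is at least*
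$$\sum_t\Big[U_j(J_t)-\frac Kd(J_t-J_{Ave})_+^2-\varepsilon_d\Big],$$
*where $\varepsilon_d=\exp(-(\gamma_j-o(1))2^{d-1})$ as $d\to\infty$.*

*Proof.* **The schedule.** Let $b_k(t)$ be the total deficit, just before slot $t$, of the streams of age at least $k$. The new stream has age $0$ and size $B_0-b_1(t)$, so that $b_0(t)=B_0$. Put
$$p_k=\beta_j^{-1}(b_k(t)),\qquad y_t=2(N+\bar J+P)\,b_{d-1}(t),\qquad \nu=1-y_t/P.$$
The stream of age $k\le d-2$ receives the slice $[\nu p_k,\nu p_{k+1}]$. The stream of age $d-1$ receives $[\nu p_{d-1},P]$. This slice contains $[P-y_t,P]$, so it earns at least $b_{d-1}(t)$ and its stream finishes.

Assume for now that $y_t\le P/2$. Put $J'_t=(N+J_t)/\nu-N$, so that $J_t\le J_t'\le J_t+Ky_t$. The stream of age $k\le d-2$ has deficit $\int_{p_k}^{p_{k+1}}f(j(p),p)\,dp$ and earns $\int_{p_k}^{p_{k+1}}f(J'_t,p)\,dp$. With $z_t=(J'_t-J_{Ave})_+$, it follows that
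$$b_{k+1}(t+1)\le\int_{p_k}^P\big[f(j(p),p)-f(J_t',p)\big]_+dp\le\min\Big\{\theta b_k(t),\ g_j(b_k(t))+\frac{z_tb_k(t)}N\Big\},\tag{6}$$
where $\theta=1-N/(2N+2\bar J)$. By induction on $t$, we get $b_{d-1}(t)\le\theta^{d-1}B_0$. This justifies the assumption $y_t\le P/2$ for large $d$.

Slot $t$ reduces the total deficit by at least $U_j(J_t')\ge U_j(J_t)-Ky_t$. The total size created is at least the total reduction, so it remains to bound $\sum_ty_t$.

**The last round.** We have $y_t=0$ for $t<d$. For $t\ge d$, put
$$x_k=b_k(t-d+1+k),\qquad z=\max_{t-d<s<t}z_s.$$
By (6) and Lemma 2,
$$x_{k+1}\le K_1x_k\max(x_k,z),\qquad K_1=1/a+1/N.\tag{7}$$
Fix $m$ so large that $v_m:=2K_1B_m\le1/2$, and let $v_{k+1}=v_k^2$. By (6) and continuity, there is $z_0\in(0,1/(2K_1)]$, depending on $m$, such that $z\le z_0$ implies $x_m\le2B_m$.

Suppose $z\le z_0$. Using (7), $v_k\le2^{m-k-1}$ and $K_1z\le1/2$, induction gives
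$$K_1x_k\le\max\big(v_k,\ 2^{m-k}K_1z\big),\qquad k\ge m.$$
Since $x\max(x,z)\le d^2x^2+z^2/d^2$, applying (7) at $k=d-2$ yields, for large $d$,
$$x_{d-1}\le K\big(d^2v_{d-1}+z^2/d^2\big).$$
If $z>z_0$, the same bound holds for large $d$, because $x_{d-1}\le\theta^{d-1}B_0$.

Each $z_s$ enters fewer than $d$ of these bounds, and $z_s^2\le2(J_s-J_{Ave})_+^2+Ky_s$. Sum over $t$ and absorb the term $(K/d)\sum_sy_s$ into the left side. This gives
$$\sum_ty_t\le K\sum_t\Big[d^2v_{d-1}+\frac1d(J_t-J_{Ave})_+^2\Big].$$
Finally, $2^{-(d-1)}\ln(1/v_{d-1})=2^{-m}\ln(1/(2K_1B_m))$, which tends to $\gamma_j$ as $m\to\infty$. ∎

*Proof of achievability in Theorem 1(c).* Use Lemma 5 with $u=1$, $d=D$ and $j=j^*$, and feed back the levels. The streams are decoded in order of creation, each by its deadline.

If $J\le J_{Ave}$, choose $p$ with $j^*(p)=J$. Then (4) gives
$$U_{j^*}(J)=c(p,J)+\beta_{j^*}(p)=\ell(J).$$
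If $J\ge J_{Ave}$, then $U_{j^*}(J)=R(J)$, and (1) absorbs the quadratic term once $K/D\le\kappa$. Hence (2) holds with $\Delta=\varepsilon_D$. ∎

### 5.2 Unrestricted Feedback: The Jammer

*Proof of the converse in Theorem 1(c).* Let $B_k$ be the sequence of $j^*$, and fix $m$. Take any $\Delta>\Delta_{D,\infty}$, and codes achieving $R(J_{Ave})-\Delta$ at some horizon $T\ge D$. By Section 5.1 we may assume that $D$ is large and $\Delta$ is small, both depending on $m$.

**Step 1: removing the budget.** Let $v_n(J)$ be the infimum of the payoff over finite mixtures of paths with mean power at most $J$. This function is convex. It satisfies $v_n(J_{Ave})\ge R(J_{Ave})-\Delta-o(1)$ and, by Lemma 4, $v_n(J)\le R(J)+o(1)$.

Let $-\lambda_n$ be a subgradient of $v_n$ at $J_{Ave}$. Evaluating at $J_{Ave}\pm\sqrt\Delta$ gives $|\lambda_n-\lambda|\le K\sqrt\Delta+o(1)$. Along a subsequence, therefore, $\lambda_n\to-R'(J_0)$ for some $J_0$ with $|J_0-J_{Ave}|\le K\sqrt\Delta$.

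Let $\ell_0$ be the tangent to $R$ at $J_0$. Since $\ell_0(J_{Ave})\le R(J_{Ave})$, the subgradient inequality and Lemma 4 show that every path satisfies
$$\sum_t\big[\ell_0(J_t)-x_{t,t}\big]\le T\Delta+o(1).\tag{8}$$

Define $\beta_0$ and $g_0$ like $\beta_{j^*}$ and $g_{j^*}$, with $J_0$ in place of $J_{Ave}$. Extend $g_0$ as a constant beyond $\beta_0(0)$. The explicit formulas show that these functions are jointly continuous in $J_0$ and their argument. They also show that one constant $a$ serves in Lemma 2 for all $J_0$ near $J_{Ave}$.

**Step 2: the path.** Let $\eta,\delta>0$ be chosen below. Call packet $s$ *weak* if $i_s(J)<\ell_0(J)-\eta$ for some $J\in[0,J_0]$. This depends only on the code and on earlier powers.

Divide the horizon into blocks of $D$ packets, and construct the path in order:

- In a weak packet, play a power that witnesses its weakness.
- In the last packet of a complete block with no weak packet, play $J_0+\delta$.
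- In all other packets, play $J_0$.

Pass to a subsequence on which the set of weak packets is constant and all $J_s$, $b_{t,s}$ and $x_{t,s}$ converge. We work with the limits. In the sum (8), a weak packet contributes at least $\eta$, a packet at $J_0$ at least $0$, and a packet at $J_0+\delta$ at least $-K\delta^2$.

**Step 3: a block with no weak packet.** Let the block start at $t$, and write $b_k=b_{t,t+k}$. For $k\le D-2$, inequalities (4) and (5) give a $p$ with
$$b_k-b_{k+1}=\alpha(p):=R(J_0)-c(p,J_0),\qquad b_k\ge\beta_0(p)-\eta.\tag{9}$$
We claim that
$$b_{k+1}\ge g_0(b_k)-\eta.\tag{10}$$
If $\beta_0(p)\ge b_k$, then
$$b_{k+1}\ge\beta_0(p)-\alpha(p)-\eta=g_0(\beta_0(p))-\eta\ge g_0(b_k)-\eta.$$
Otherwise, choose $p'\le p$ with $\beta_0(p')=\min(b_k,\beta_0(0))$. Then $b_{k+1}\ge\beta_0(p')-\alpha(p')=g_0(b_k)$. This proves (10).

In the last packet $b_D=0$, so $x_{t,t+D-1}=b_{D-1}$. Put $K_2=N+J_{Max}+P$. Apply (5) at $J=J_0$, where $i_s(J_0)\ge R(J_0)-\eta$. For the corresponding $p$,
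$$b_{D-1}=\int_p^Pf(J_0+\delta,x)\,dx\le\Big(1-\frac\delta{K_2}\Big)\alpha(p)\le\Big(1-\frac\delta{K_2}\Big)(b_{D-1}+\eta).$$
Hence
$$b_{D-1}\le K_2\eta/\delta.\tag{11}$$

**Step 4: the parameters.** If $x_{t,t}>R(J_0)-w$, then (9) at $k=0$ has $p\le Kw$, so $b_0\ge\beta_0(0)-Kw-\eta$. By (10) and continuity, we can fix $w>0$, depending on $m$, such that this implies $b_m\ge B_m/2$ whenever $\Delta$ and $\eta$ are small enough.

Next fix $\delta\le(J_{\rm top}-J_{Ave})/2$ so that the term $K\delta^2$ in Step 2 is at most $w/2$. Finally, put
$$e_m=B_m/2,\qquad e_{k+1}=ae_k^2/2,\qquad \eta=\delta e_{D-1}/(2K_2).$$
The sequence $e_k$ decreases to zero, so $\eta$ is small for large $D$, and $\eta\le e_k$ for $m\le k\le D-1$.

If $b_m\ge e_m$, then (10) gives inductively $b_{k+1}\ge ae_k^2-\eta\ge e_{k+1}$. At $k=D-2$ this contradicts (11). Therefore $x_{t,t}\le R(J_0)-w$, and the block contributes at least $w/2\ge\eta$ to (8).

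Every complete block thus contributes at least $\eta$, and an incomplete block contributes at least $0$. Hence $\Delta\ge\eta/(2D)$. Since $e_{D-1}=(2/a)(aB_m/4)^{2^{D-1-m}}$,
$$\limsup_{D\to\infty}2^{-(D-1)}\ln\frac1{\Delta_{D,\infty}}\le2^{-m}\ln\frac4{aB_m}.$$
Letting $m\to\infty$ completes the proof. ∎

### 5.3 Finite Feedback: The Transmitter

With finite feedback, the queue is driven by coarse, optimistic reports, which leave small deficits. The receiver adds these up over about $D/2$ packets and spends the next $D/2$ packets describing their sum. A hash of the matching length then resolves them together. Resolving a list with a keyed hash is familiar from adversarial coding [4, 14].

*Proof of achievability in Theorem 1(b).* Use slots of $u$ packets, with $u$ large. In this proof $T$ counts slots. Put
$$d=\lceil3\log_2u\rceil,\qquad \xi=u^{-2},\qquad \sigma=q^{-u(u-\sqrt u)},$$
$$\delta_t=J_t-J_{Ave},\qquad Q=\sum_t\delta_t^2.$$
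Use the profile $j(p)=(J_{Ave}-\Lambda(P-p))_+$ with $\Lambda=2/(\kappa N^2)$. It satisfies
$$R(J)-U_j(J)\le\frac1{2N^2}\int_0^P(j(p)-J)_+\,dp\le\frac\kappa8(J-J_{Ave})^2.\tag{12}$$
Also $\varepsilon_d\le\sigma^2$ for large $u$.

**Data streams.** Run two copies of the schedule of Lemma 5, one on the odd slots and one on the even slots. A report on slot $t$ can then be returned during slot $t+1$.

In slot $t$, a top slice of width $z_t\le P/2$ is reserved for a hash, with $z_t=0$ if no hash is due. The data slices are scaled by $1-z_t/P$. They therefore earn what the unscaled slices would earn at level
$$J_t'=\frac{N+J_t}{1-z_t/P}-N\le\bar J,$$
and the hash slice earns $h_t=R(J_t)-R(J_t')$.

The receiver rounds $J'_t$ down to a point $\tilde J_t\ge0$ of the grid formed by $0$ and the numbers $J_{Ave}\pm\sigma((1+\xi)^k-1)$, $k\ge0$. Then
$$0\le J_t'-\tilde J_t\le\xi\big(|J_t'-J_{Ave}|+\sigma\big).$$
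The grid has $O(u^4)$ points in $[0,\bar J]$, so the report takes $O(\ln u)$ symbols. Each queue runs as if its levels were the $\tilde J_t$. In slot $t$ it overestimates the earnings of every slice, by a total of
$$\omega_t=R(\tilde J_t)-R(J'_t)\le K\xi(|\delta_t|+z_t+\sigma).\tag{13}$$

**Hash streams.** An *epoch* consists of $u$ consecutive slots. The streams created in epoch $i$ leave the queues within $2d$ slots after it ends. The receiver then knows the sum $E_i$ of their true deficits. We have $\sum_iE_i\le\sum_t\omega_t$. Moreover, $E_i$ is at most the sum of $\omega_t$ over epochs $i$ and $i+1$, so $E_i\le K/u$.

Let $\hat E_i$ be the smallest number of the form $\sigma^2(1+\sigma)^k$, $k\ge0$, that is at least $E_i+\sigma^2$. Then
$$\hat E_i\le E_i+E_i^2+3\sigma^2.\tag{14}$$
Describing $\hat E_i$ takes $u(u-\sqrt u)+O(\ln u)$ symbols. It fits into the next $u$ slots, alongside the other reports of $O(\ln u)$ symbols per slot.

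The transmitter now creates a stream of size $\hat E_i$. Its content is a uniformly random function, taken from the key, of all data contents of epoch $i$. It is sent in two rounds.

1. In the next slot $t_i$, the width $z_{t_i}$ is chosen to earn exactly $\hat E_i$ at level $J_{Ave}$. The actual earnings differ from $\hat E_i$ by at most $K\hat E_i|\delta_{t_i}|$.
2. The receiver rounds the remaining deficit up to a number $e=2^k\sigma^2$, $k\ge0$, and reports it with $O(\ln u)$ symbols. In slot $t_i+2$, a slice of width $2(N+\bar J+P)e$ clears the deficit.

Both widths are at most $K\hat E_i$, so $z_t\le P/2$ holds inductively for large $u$. The two rounds together earn at most
$$\hat E_i+K\big(\hat E_i|\delta_{t_i}|+\sigma^2\big).\tag{15}$$

**Decoding.** The hash stream lies on top, so it is decoded by itself. All streams of earlier epochs are already known.

The receiver applies Lemma 1 to the data streams of epoch $i$ in order of creation. It does so once for each candidate for the preceding streams, and discards any list that exceeds the size bound. This leaves at most $2^u\exp(nuE_i)$ candidate tuples, including the true one.

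The hash values of the false tuples are independent of this list. Since $\hat E_i\ge E_i+\sigma^2$, for $\varepsilon<\sigma^2$ no false tuple matches the hash, with probability tending to one. Every delay is at most $u(2u+2d+3)$ packets.

**Throughput.** By (13) and the Cauchy–Schwarz inequality,
$$\sum_iE_i^2\le4u\sum_t\omega_t^2\le Ku^{-3}\Big(Q+\sum_tz_t^2+T\sigma^2\Big).$$
We also have $\sum_tz_t^2\le K\sum_i\hat E_i^2$ and $\hat E_i^2\le K(E_i^2+\sigma^4)$. For large $u$, these bounds give
$$\sum_i\hat E_i^2+\sum_tz_t^2\le K(Q/u^3+T\sigma^2).\tag{16}$$
Combining (14)–(16) with $\hat E_i|\delta_{t_i}|\le u\hat E_i^2+\delta_{t_i}^2/u$, we obtain
$$\sum_th_t\le\sum_t\omega_t+K(Q/u+uT\sigma^2).$$
Since $R(\tilde J_t)=R(J_t)-h_t+\omega_t$, the first-order terms cancel:
$$\sum_tR(\tilde J_t)\ge\sum_tR(J_t)-K(Q/u+uT\sigma^2).$$

Next, $|\tilde J_t-J_{Ave}|\le(1+\xi)(|\delta_t|+Kz_t)+\sigma$. By (16), for large $u$,
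$$\sum_t(\tilde J_t-J_{Ave})^2\le4Q+KT\sigma^2.$$
Lemma 5, (12) and (1) now show that the total data size is at least
$$\sum_tR(J_t)-\Big(\frac\kappa2+\frac Kd+\frac Ku\Big)Q-KuT\sigma^2\ \ge\ \sum_t\ell(J_t)-KuT\sigma^2$$
for large $u$. Only streams created in the last $2u+2d+3$ slots can remain undelivered, so (2) holds with $\Delta=Ku\sigma^2$.

Given $D$, take the largest $u$ with $u(2u+2d+3)\le D$. Then $2u^2=D(1-o(1))$, and $\Delta_{D,q}\le q^{-D(1-o(1))}$. ∎

### 5.4 Finite Feedback: The Jammer

The jammer can afford random deviations of order $\sqrt\Delta$, and a code with gap $\Delta$ must resolve them to about $\Delta$. We show that deviations placed $D/2$ packets apart must all be resolved separately. This requires about $\frac12\ln(1/\Delta)$ nats of feedback per $D/2$ packets.

We use the following known facts [15, 16]. Let a bounded random vector $X$ be observed in independent Gaussian noise with inverse variance $\zeta_s$ on its block $X_s$. Then $I(X;Y)$ is jointly concave in $(\zeta_s)$, and
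$$\frac{\partial I(X;Y)}{\partial\zeta_s}=\frac12\,\mathbb E\big\|X_s-\mathbb E[X_s\mid Y]\big\|^2.\tag{17}$$

**Theorem 2.** *Fix integers $q\ge1$ and $r\ge1$. There is $c_r>0$, independent of $D$ and $T$, with the following property. Let $h=\lceil D/2\rceil$, $L=(r-1)h+D$ and $\Delta>0$. If $R(J_{Ave})-\Delta$ is achievable at a horizon $T\ge L$, even only against mixtures of paths, then*
$$\Delta\ge c_rD^{-2}q^{-D(1+2/r)}.$$

Letting $D\to\infty$ and then $r\to\infty$ gives the converse in Theorem 1(b).

*Proof.* Since $L\le rD$, we may assume that $L\Delta$ is smaller than a suitable constant.

**Step 1: choosing a window.** Divide the horizon into windows of $L$ packets. In each complete window, call packets $1,1+h,\dots,1+(r-1)h$ the *pivots*. Their deadlines fall inside the window.

Let $\mathcal G$ consist of
$$G=\lceil8r^2q^{h+D/r}\rceil$$
equally spaced points from $J_{Ave}-\sqrt\Delta$ to $J_{Ave}+\sqrt\Delta$. The jammer plays independent uniform points of $\mathcal G$ at the pivots, and $J_{Ave}$ elsewhere.

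Since $\mathbb ER(J_t)\le R(J_{Ave})+K\Delta$, Lemma 4 gives
$$\mathbb E\sum_t\big[R(J_t)-x_{t,t}\big]\le KT\Delta+o(1),$$
and each term is at least $-o(1)$. We can therefore fix one window, and all powers outside it, so that the sum over that window averages at most $KL\Delta+o(1)$ over its pivot powers $\mathbf J\in\mathcal G^r$.

From now on, packet indices refer to this window. Let $W$ consist of the key and the outputs before it.

**Step 2: freezing the feedback.** Run the code for all $\mathbf J\in\mathcal G^r$ with the same key, messages and standardized noise. Let $\Xi$ consist of the key, the messages and the noise before the window. Let $\Theta$ list, for every $\mathbf J$, the feedback in the window and the sets $A_t$ up to the last pivot. It takes $e^{o(n)}$ values. For each $\mathbf J$, the inputs in the window and the variables $V_t$ at the pivots are functions of $(\Xi,\Theta)$.

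For each $\mathbf J$, consider
$$\sum_s\big[R(J_s)-i_s(J_s)\big]+\sum_{t\text{ pivot}}\big[i_t(J_t)-x_{t,t}+b_{t,t+D}\big].\tag{18}$$
By Step 1 and Lemma 4, its average is at most $KL\Delta+o(1)$.

By the chain rule, $n$ times (18) is a constant plus a fixed linear combination of two kinds of terms. These are the entropies $H(V_t\mid W)$, and the differential entropies of initial segments of the window's output given $W$ or $(W,V_t)$. Conditioning on $\Theta$ changes each term by $o(n)$.

Now resample $\Theta$ given $\Xi$, independently of the noise in the window, and rebuild the inputs, outputs and $V_t$ from the new value $\Theta'$. By Lemma 3, applied after scaling each packet, each term again changes by $o(n)$.

The inputs and the $V_t$ are now independent of the noise. So, up to $o(1)$, expression (18) is the average over the values of $(W,\Theta')$ of
$$\Big[\sum_sR(J_s)-\tfrac1nI(X;Y)\Big]+\frac1n\sum_{t\text{ pivot}}\Big[I(X_t;Y_t\mid V_t,Y_{<t})+H(V_t\mid Y_{\le t+D-1})\Big],\tag{19}$$
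computed conditionally on that value. The first bracket and all the information terms are nonnegative.

Fix a large $n$ and a value of $(W,\Theta')$ for which the average of (19) over $\mathbf J$ is at most $w/2$, where $w=KL\Delta$. Call $\mathbf J$ *efficient* if (19) is at most $w$. At least half of $\mathcal G^r$ is efficient.

The feedback is now a deterministic function of $\mathbf J$, with two properties inherited from the code:

- Points that agree before packet $s$ have the same feedback before packet $s$.
- Points with the same feedback before packet $s$ have the same inputs through packet $s$.

**Step 3: two efficient points with the same feedback.** Let $\mathbf J$ be efficient, let $t$ be a pivot, and put $e=t+D-1$. Let $X$ now denote the inputs of $\mathbf J$ through packet $e$, and let $V$ be its $V_t$. Let $Y^\zeta$ be an observation of $X$ with inverse noise variances $\zeta$, and put
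$$\Phi(\zeta)=\tfrac1nI(X;Y^\zeta\mid V).$$

Let $\mathbf J'$ be an efficient point with the same feedback before packet $e$, and hence the same $X$. Write $\zeta_s=1/(N+J_s)$ and $\zeta_s'=1/(N+J_s')$. A packet $s>e$ adds at most $nR(J'_s)$ to the mutual information, so efficiency of $\mathbf J'$ gives
$$\sum_{s\le e}R(J_s')-w\le\tfrac1nI(X;Y^{\zeta'})\le\tfrac1nH(V)+\Phi(\zeta').$$
Efficiency of $\mathbf J$ gives
$$\tfrac1nH(V)+\Phi(\zeta)=\tfrac1n\big[I(X;Y^\zeta)+H(V\mid Y^\zeta)\big]\le\sum_{s\le e}R(J_s)+w.$$

Subtract these inequalities and bound $\Phi(\zeta')-\Phi(\zeta)$ by concavity and (17). Expand $R$ to first order in $\zeta_s$, with total error at most $Kr\Delta\le KL\Delta$. The result is
$$\sum_{s\le e}\mu_{t,s}\,(\zeta_s'-\zeta_s)\le KL\Delta,\tag{20}$$
where
$$\mu_{t,s}=\frac12\Big[\frac P{1+P\zeta_s}-\frac1n\mathbb E\big\|X_s-\mathbb E[X_s\mid Y^\zeta,V]\big\|^2\Big]$$
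depends on $\mathbf J$ but not on $\mathbf J'$. Linear estimation shows that $0\le\mu_{t,s}\le P/2$.

Concavity and (17) also give
$$\frac{\zeta_t}2\,\mathbb E\big\|X_t-\mathbb E[X_t\mid Y_{\le t},V]\big\|^2\le I(X_t;Y_t\mid V,Y_{<t})\le nw.$$
Further observations only reduce the estimation error. As $w$ is small, it follows that
$$\mu_{t,t}\ge\mu_0:=\frac P{4(1+P/N)}.$$

Distinct grid values of $\zeta_s$ differ by at least $\zeta_*=\sqrt\Delta/(KG)$. Write the right side of (20) as $\tau\zeta_*$, so that $\tau\le KLG\sqrt\Delta$.

**Step 4: later pivots have small coefficients.** Take pivots $t<s\le e=t+D-1$, and a line of $G$ points of $\mathcal G^r$ on which only $J_s$ varies. The feedback before packet $s$ is constant on this line. So the feedback before packet $e$ takes at most $q^{e-s}\le q^h$ values.

For each value, discard the efficient point with the largest $\zeta_s$. Comparing any other efficient point with the discarded one in (20) shows that it has $\mu_{t,s}\le\tau$.

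Over all lines and pairs of pivots, we discard at most $r^2q^hG^{r-1}\le G^r/8$ points. At least $G^r/4$ efficient points remain.

**Step 5: counting.** Since $G^r/4>q^L$, two distinct remaining points $\mathbf J,\mathbf J'$ have the same feedback throughout the window.

Let $t_1<\dots<t_r$ be the pivots, and put $d_i=|\zeta'_{t_i}-\zeta_{t_i}|$ and $\rho=2+rP/\mu_0$. Choose $i$ to maximize $d_i\rho^{-i}$. Then $d_i\ge\zeta_*$. Moreover, $d_k\le d_i/\rho$ for $k<i$, and $d_k\le\rho^rd_i$ for $k>i$.

Exchanging the two points if necessary, assume that $\zeta'_{t_i}>\zeta_{t_i}$. Inequality (20) at $t=t_i$ gives
$$d_i\Big(\mu_0-\frac{rP}{2\rho}-r\tau\rho^r\Big)\le\tau d_i.$$
Hence $\tau\ge\mu_0/(2+2r\rho^r)$. Together with $\tau\le KLG\sqrt\Delta$, $L\le rD$ and the definition of $G$, this proves the theorem. ∎

## 6 The Case without Feedback

Without feedback, the jammer can treat the entire horizon as one packet.

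*Proof of Theorem 1(a).* Restrict the jammer to mixtures of constant paths. Against these, a code without feedback, with any deadline and horizon $T$, is a code for a single packet of length $nT$. Theorem 2, with $q=r=D=1$ and horizon one, shows that its gap is at least $c_1$. ∎

## 7 Conclusions

We determined how quickly decoding delay removes the advantage that packetization gives a power-limited jammer on a scalar Gaussian link with a shared key. Delay alone does not remove it. With noiseless $q$-ary feedback, $q\ge2$, the loss decays exponentially with exponent $\ln q$. With unrestricted feedback, it decays doubly exponentially with the constant $\gamma$. Neither exponent depends on the jammer's peak power.

The results are asymptotic in the deadline, with the packet length taken to infinity first. They do not give the exact capacity at a fixed small deadline. They also do not cover noisy feedback or a jammer that hears the packet it is attacking.

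## Appendix A: Implementing a Schedule

We prove Lemma 1 by random Gaussian coding with a Gaussian decoding metric, in the manner of [3, 17].

*Proof.* Let $m=nu$, and take $\varepsilon'>0$ much smaller than $\varepsilon$. For every packet, stream and possible content, the key contains an independent standard Gaussian vector. A stream on the slice $[p,p']$ uses its vector scaled by $\sqrt{p'-p}$.

The transmitter sends $1-\varepsilon'$ times the sum of these codewords. It sends zero if this would violate the power constraint, which has probability $o(1)$. The receiver divides its observation by $1-\varepsilon'$.

Given the past, the true codewords of a packet are independent of one another, of the jamming signal and of the noise. The noise is also independent of the jamming signal. All their normalized inner products therefore tend to zero in probability, uniformly over jammers.

If the jammer's actual power in a slot is $J$, the effective noise has empirical power $\nu=(N+J)/(1-\varepsilon')^2+o(1)$, and the observation has empirical power $P+\nu+o(1)$. From the latter, the receiver subtracts $P+N$, adds $\varepsilon'$, rounds up to a multiple of $\varepsilon'$, and clips to $[0,J_{Max}+1]$. This defines $J_t$. With probability tending to one, $\nu\le N+J_t$ and $J_t\le J+\varepsilon$.

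Fix a stream and a slot in which it has the slice $[p,p']$. Let $y$ be the observation with the higher slices subtracted. Let $\phi_v$ be the white Gaussian density of variance $v$ on $\mathbb R^m$. Give a candidate codeword $x$ the score
$$\ln\frac{\phi_{N+J_t+p}(y-x)}{\phi_{N+J_t+p'}(y)}.$$
The score of the true codeword, divided by $m$, is
$$c(p',J_t)-c(p,J_t)+\frac12\Big[\frac{\nu+p'}{N+J_t+p'}-\frac{\nu+p}{N+J_t+p}\Big]+o(1).$$
The bracket is nonnegative because $\nu\le N+J_t$.

Let $\rho$ be the size of the stream and $\rho'$ its total earnings. List all contents whose total score is at least $m(\rho'-\varepsilon/3)$. The true content is listed with probability tending to one.

Now condition on the true contents and codewords, and on all jamming, outputs and feedback. The codewords of false contents remain independent Gaussian vectors. Since $\phi_{N+J_t+p}*\phi_{p'-p}=\phi_{N+J_t+p'}$, the exponential of a false total score has mean one.

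If $\rho\le\varepsilon$, there are no false contents. Otherwise, the expected number listed is at most $\exp(m(\rho-\rho'-2\varepsilon/3))$. By Markov's inequality, with probability tending to one, fewer than $\exp(m(e-\varepsilon/3))$ are listed, where $e=(\rho-\rho')_+$. This is less than one when $e=0$. A union bound over the finitely many streams and slots completes the proof. ∎

## Appendix B: Resampling

We prove Lemma 3. The regularity of Gaussian output densities used here also underlies the concentration bounds of [18].

*Proof.* Let $f_\theta(\cdot\mid U_\theta)$ be the conditional density of $X_\theta+Z$ given $U_\theta$, for a fixed $\theta$. Put $\pi_\theta=\Pr(\Theta=\theta\mid U_\theta)$. By Bayes' rule, the density conditioned also on $\Theta=\theta$ is at most $f_\theta/\pi_\theta$. Nonnegativity of relative entropy and Jensen's inequality give
$$0\le\mathbb E\big[-\ln f_\Theta(X_\Theta+Z\mid U_\Theta)\big]-h(X_\Theta+Z\mid\Theta,U_\Theta)\le\sum_\theta\mathbb E[-\pi_\theta\ln\pi_\theta]\le H(\Theta)=o(n).$$

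For fixed $\Xi$, define
$$\psi_\theta(z)=-\ln f_\theta(X_\theta+z\mid U_\theta)-\tfrac12\|z\|^2.$$
Its gradient is $X_\theta$ minus a posterior mean of $X_\theta$. Hence $\psi_\theta$ is $O(\sqrt n)$-Lipschitz. Let $\bar\psi_\theta(\Xi)$ be its average over $Z$.

An $\mathsf L$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean, with variance factor $\mathsf L^2$ [19, Theorem 5.5]. Since there are $e^{o(n)}$ indices, the maximal inequality for sub-Gaussian variables gives
$$\mathbb E\max_\theta\big|\psi_\theta(Z)-\bar\psi_\theta(\Xi)\big|=o(n).$$
Consequently,
$$h(X_\Theta+Z\mid\Theta,U_\Theta)=\mathbb E\,\bar\psi_\Theta(\Xi)+\tfrac12\mathbb E\|Z\|^2+o(n).$$
The two expectations on the right are unchanged when $\Theta$ is replaced by $\Theta'$. The error term depends only on the norm bound and the number of indices. ∎
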